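\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{Distributed Power Splitting in Relay Interference Channels with Nonlinear Harvesters: Exact Uniqueness Condition and Worst-Case Convergence Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study the power splitting game for simultaneous wireless information and power transfer (SWIPT) in relay interference channels. For linear energy harvesters, the game is known to have a unique Nash equilibrium (NE), to which best responses converge. We allow arbitrary continuous nondecreasing harvesters and determine exactly when the equilibrium relay powers are unique for all channels. Decode-and-forward (DF) networks always have this property. Amplify-and-forward (AF) networks with a common harvester have it if and only if the harvester is log-concave. For any mixture of protocols and harvesters, we give an explicit number $\Lambda$ such that the property holds if and only if $\Lambda\le1$. In that case, $\Lambda$ is also the exact worst-case convergence factor of best responses. For linear harvesters, this factor is $1/2$, $1/\sqrt2$ or $1$ according to whether there are zero, one or more DF relays, and we compute its exact value under interference bounds for pure AF and DF networks. Finally, for identical relays with $\Lambda\le1$, no deterministic local algorithm achieves a smaller factor uniformly in the number of links.
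\end{abstract}

\section{Introduction}
A radio signal carries energy as well as data, so a node without a power supply can be run from the transmissions it receives. This idea, known as simultaneous wireless information and power transfer (SWIPT), goes back to \cite{Varshney}. The power splitting receiver, which divides the incoming signal between a harvester and a decoder, was studied in \cite{Zhou}. Nasir \emph{et al.} \cite{Nasir} used it to power the relay of a two-hop link.

When several such links share a band, the energy that one relay harvests becomes interference at the other destinations. Chen, Li, Jiang, Ma and Vucetic \cite{Chen} modeled this as a game in which every link selects its splitting ratio to maximize its own rate. Their main result is that, with linear harvesters and any mixture of amplify-and-forward (AF) and decode-and-forward (DF) relays, the Nash equilibrium (NE) is unique for every channel and best responses converge to it. The proof derives the best responses in closed form and checks that they are standard functions in the sense of Yates \cite{Yates}. It gives no rate of convergence. Related games have been analyzed for single-hop SWIPT links \cite{ChenMa} and for relays with their own power supply \cite{Belmega}.

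The speed of such iterations has been studied in general terms. Logarithmic coordinates and weighted maximum norms were used in \cite{Nuzman,Feyz} to treat power control laws as contractions. Piotrowski and Cavalcante \cite{PC} proved that the iteration of a continuous positive concave mapping converges geometrically whenever a fixed point exists. The best responses of \cite{Chen} are concave, so this theorem applies, and it is the strongest convergence result we know of for the game. However, its factor depends on the channel and is not shown to be tight. The lower bound on the factor in \cite{CS,PC} is the spectral radius of an asymptotic mapping, which vanishes here because splitting ratios are bounded.

Practical harvesters, moreover, are not linear. They have a sensitivity threshold, a region of increasing efficiency and a saturation level, and they are described by logistic \cite{Bosh}, piecewise linear \cite{Alev} or polynomial \cite{Clerckx} curves. The closed forms behind the analysis of \cite{Chen} are then lost. This leads to the question: ``\emph{for which harvesters is the NE unique on every channel, and how fast can it be reached?}'' We answer it as follows, with uniqueness understood in terms of the relay powers.
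\begin{itemize}
\item An NE exists for all continuous nondecreasing harvesters. It is always unique in DF networks. In AF networks with a common harvester, it is unique for all channels if and only if the harvester is log-concave (Propositions \ref{p:exist}--\ref{p:DF}).
\item We assign to each relay an explicit number $\lambda_i$ and set $\Lambda=\max_{i\ne j}\sqrt{\lambda_i\lambda_j}$. If $\Lambda\le1$, the NE is always unique and the worst-case convergence factor of best responses is exactly $\Lambda$. If $\Lambda>1$, uniqueness fails on an open set of channels (Theorem \ref{t:main}). The linear case recovers the theorem of \cite{Chen} and adds a sharp rate to it.
\item For linear harvesters and bounded interference, we find the exact worst-case factors of pure networks. The AF factor is always below $1/2$, whereas the DF factor tends to one as the second-hop interference bound grows (Proposition \ref{p:linear}).
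\item For identical relays with $\Lambda\le1$, no deterministic local algorithm improves on these factors uniformly in the number of links, even with unlimited messages between neighbors (Proposition \ref{p:local}).
\end{itemize}

Some of our tools are classical. Existence through monotone best responses follows \cite{Tarski,Topkis} and was applied to power control in \cite{Altman}. The contraction argument uses the coordinates and norms of \cite{Nuzman,Feyz}, and the lower bound for local algorithms is an indistinguishability argument in the style of \cite{Linial}. The main new step is Lemma \ref{l:AF}, which computes the worst-case sensitivity of an AF relay to interference from the curvature of its harvester.

Section II sets up the model. Section III treats networks of identical relays, and Section IV states the general theorem. Section V works out numerical examples, Section VI concludes, and the longer proofs are collected in the Appendix.

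\section{System Model}
We use the model and rate expressions of \cite{Chen}, except for the harvesters. There are $N\ge2$ half-duplex single-antenna links $S_i\to R_i\to D_i$ without direct paths, and interference is treated as noise. Source $S_i$ has a fixed power $P_i>0$. The gain from $S_i$ to $R_j$ is $g_{ij}$, and the gain from $R_i$ to $D_j$ is $h_{ij}$. All powers are normalized by the common noise power. The useful, interfering and total powers at $R_i$ are
\[
X_i=P_i|g_{ii}|^2,\qquad Y_i=\sum\nolimits_{j\ne i}P_j|g_{ji}|^2,\qquad E_i=X_i+Y_i .
\]

A \emph{harvester} is a continuous nondecreasing function $\phi:[0,\infty)\to[0,\infty)$ with $\phi(0)=0$ that is not identically zero. Its threshold is $p^0=\max\{p:\phi(p)=0\}$. Relay $R_i$ picks a ratio $\rho_i\in[0,1]$, feeds the power $p_i=\rho_iE_i$ to its harvester $\phi_i$, and transmits with power $Q_i=\phi_i(p_i)$. The case treated in \cite{Chen} is $\phi_i(p)=\eta p$. A circuit consumption $P_c<\sup\phi$ is included by replacing $\phi$ with $(\phi-P_c)^+$.

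By a \emph{channel} we mean any choice of gains with $g_{ii}\ne0$, $h_{ii}\ne0$ and $E_i>p_i^0$ for all $i$. These conditions say that every link can achieve a positive rate. Cross gains may be zero. The signal-to-interference-plus-noise ratios (SINRs) of the two hops are
\begin{equation}\label{e:hops}
\gamma_{i,1}=\frac{(1-\rho_i)X_i}{(1-\rho_i)Y_i+1},\qquad
\gamma_{i,2}=\frac{Q_i}{I_i},\qquad
I_i=I_i(\mathbf Q)=n_i+\sum_{j\ne i}c_{ij}Q_j,
\end{equation}
where $n_i=1/|h_{ii}|^2$ and $c_{ij}=|h_{ji}|^2/|h_{ii}|^2$. Any values $X_i>0$, $Y_i\ge0$, $n_i>0$, $c_{ij}\ge0$ with $E_i>p_i^0$ are realized by some channel. The \emph{peak interference-to-noise ratio} (peak INR) of a channel is
$\max_i\sum_{j\ne i}|h_{ji}|^2\phi_j(E_j)$.
If it is at most $A$, then
\begin{equation}\label{e:range}
n_i\le I_i\le(1+A)n_i\quad\text{for all splitting ratios.}
\end{equation}
Link $i$ has rate $u_i=\frac12\log_2(1+\gamma_i)$, where $\gamma_i$ depends on the protocol.

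\subsection{AF Relaying}
An AF link has $\gamma_i=\gamma_{i,1}\gamma_{i,2}/(\gamma_{i,1}+\gamma_{i,2}+1)$. Substituting \eqref{e:hops} gives $\gamma_i/(1+\gamma_i)=(X_i/E_i)\,G_i(p_i,I_i)$ with
\begin{equation}\label{e:G}
G_i(p,I)=\frac{E_i-p}{E_i-p+1}\cdot\frac{\phi_i(p)}{\phi_i(p)+I}.
\end{equation}
Thus an AF link maximizes its rate by maximizing $G_i$.

\subsection{DF Relaying}
A DF link is limited by its weaker hop, so $\gamma_i=\min\{\gamma_{i,1},\gamma_{i,2}\}$.

\section{Distributed Power Splitting for Pure Networks}
The power splitting game is specified as follows.
\begin{itemize}
\item \emph{Players}: the links $1,\dots,N$.
\item \emph{Actions}: the ratios $\rho_i\in[0,1]$.
\item \emph{Utilities}: the rates $u_i$.
\end{itemize}
An NE is a profile in which each ratio is optimal given the others. We say that the NE is \emph{unique} if all NEs yield the same relay powers $\mathbf Q^*$, and hence the same rates. The ratios are then unique too, except possibly at a DF relay whose harvester is flat at the level $Q_i^*$.

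We call a network \emph{pure} if all relays use the same protocol and the same harvester. This section concerns pure networks, but Proposition \ref{p:exist} and the two lemmas hold in any network.

\subsection{Existence of the Nash Equilibrium}
Link $i$ is affected by the other players only through $I_i$. For $I>0$, let $\mathcal B_i(I)$ be its largest optimal ratio when $I_i=I$, and put
\[
b_i(I)=\phi_i\big(E_i\mathcal B_i(I)\big)>0,\qquad \beta_i(y)=\ln b_i(e^y),\quad y\in\mathbb R .
\]
These functions depend on the channel only through $(X_i,Y_i)$. The AF utility need not be quasi-concave, so the existence argument of \cite{Chen} does not apply. We use monotonicity instead.

\begin{proposition}\label{p:exist}
Consider arbitrary protocols and harvesters. If $q$ and $q'$ are optimal relay powers of a link at interference levels $I<I'$, then $q\le q'$. For every channel, the game has an NE.
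\end{proposition}
\begin{IEEEproof}See Appendix \ref{a:exist}.\end{IEEEproof}

\subsection{Uniqueness of the NE in AF Networks}
We measure the curvature of a harvester on the usual scale of generalized concavity (cf.\ \cite{Avriel}). Let $L_s(q)=(q^s-1)/s$ for $s\ne0$, and let $L_0(q)=\ln q$.

\begin{definition}
A harvester $\phi$ is \emph{$s$-concave} if $L_s\circ\phi$ is concave on $(p^0,\infty)$, and \emph{log-concave} if this holds for $s=0$. Its \emph{index} $s(\phi)$ is the largest $s>-1$ for which it is $s$-concave, with $s(\phi)=-1$ if there is none. The \emph{elasticity} of a relay is
\begin{equation}\label{e:lambda}
\lambda=\frac1{1+s(\phi)}\in(0,\infty]\quad\text{for AF},\qquad\qquad\lambda=1\quad\text{for DF}.
\end{equation}
\end{definition}

The index is well defined. Indeed, $s$-concavity is preserved when $s$ decreases and under limits in $s$. For $s>0$ and $p^0<p<p_1$, it implies $\phi(p)^s\ge\frac{p-p^0}{p_1-p^0}\phi(p_1)^s$, which bounds $s$ once we choose $\phi(p)<\phi(p_1)$. Note that an AF relay has $\lambda\le1$ exactly when its harvester is log-concave.

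\begin{lemma}\label{l:AF}
Consider an AF relay with elasticity $\lambda$.
\begin{itemize}
\item[(a)] If $\lambda<\infty$, then for every channel the optimal ratio at each $I$ is unique, and $\beta$ is $\lambda$-Lipschitz.
\item[(b)] For every $\theta\in(0,\lambda)$, there is an $E>p^0$ for which $\beta$ is not $\theta$-Lipschitz.
\end{itemize}
\end{lemma}
\begin{IEEEproof}See Appendix \ref{a:AF}.\end{IEEEproof}

\begin{proposition}\label{p:AF}
A pure AF network has a unique NE for every channel if and only if its harvester is log-concave.
\end{proposition}
\begin{IEEEproof}This is a special case of Theorem \ref{t:main}, proved in Appendix \ref{a:main}.\end{IEEEproof}

The index is easily found for the common harvester models.

\begin{corollary}\label{c:models}
Let $\eta,M,a,\nu,k_1,k_2>0$ and $p^0\ge0$. An AF relay has the following elasticities.
\begin{itemize}
\item[(i)] If $\phi(p)=\eta(p-p^0)^+$ or $\phi(p)=\min\{\eta(p-p^0)^+,M\}$, then $\lambda=1/2$.
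\item[(ii)] If $\phi(p)=M\frac{\psi(p)-\Omega}{1-\Omega}$ with $\psi(p)=1/(1+e^{-a(p-\nu)})$ and $\Omega=\psi(0)$, which is the logistic model of \cite{Bosh}, then $\lambda=1/(1+\operatorname{sech}(a\nu/2))$.
\item[(iii)] If $\phi(p)=k_1p+k_2p^2$, then $\lambda=2/3$.
\item[(iv)] If $\phi$ is piecewise linear and its slope increases at a breakpoint where $\phi>0$, then $\lambda=\infty$.
\end{itemize}
Hence a pure AF network has a unique NE for every channel in cases (i)--(iii), but not in case (iv).
\end{corollary}
\begin{IEEEproof}
In (i), $\phi$ is concave on $(p^0,\infty)$, while $\phi^s$ is strictly convex on the sloped piece for $s>1$. In (iv), every $L_s\circ\phi$ has a convex corner. For smooth $\phi$ with $\phi'>0$, $s$-concavity means that $s\le1-\phi\phi''/\phi'^2$ everywhere. In (ii), the right side equals $(1-\Omega)\tau+\Omega/\tau$ with $\tau=e^{a(p-\nu)}$. Its minimum is $2\sqrt{\Omega(1-\Omega)}=\operatorname{sech}(a\nu/2)$, attained at $p=\nu/2$. In (iii), it equals $\frac12+\frac12k_1^2/(k_1+2k_2p)^2$, with infimum $\frac12$.
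\end{IEEEproof}

\subsection{Uniqueness of the NE in DF Networks}
For DF relays, no curvature condition is needed.

\begin{lemma}\label{l:DF}
Consider a DF relay with any harvester.
\begin{itemize}
\item[(a)] For every channel, the optimal relay power at each $I$ is unique, and $\beta$ is $1$-Lipschitz.
\item[(b)] For every $\theta\in(0,1)$, there is a pair $(X,Y)$ for which $\beta$ is not $\theta$-Lipschitz.
\end{itemize}
\end{lemma}
\begin{IEEEproof}See Appendix \ref{a:DF}.\end{IEEEproof}

\begin{proposition}\label{p:DF}
A network of DF relays with arbitrary harvesters has a unique NE for every channel.
\end{proposition}
\begin{IEEEproof}This is a special case of Theorem \ref{t:main}.\end{IEEEproof}

\subsection{Distributed Algorithm}
\subsubsection{Description and Convergence}
We keep the best response iteration of \cite{Chen}.

\medskip
\noindent\textbf{Algorithm 1.} Start from any $\boldsymbol\rho(0)\in[0,1]^N$. In each round $t=0,1,\dots$, every link obtains $I_i(t)=I_i(\mathbf Q(t))$ from its destination and sets $\rho_i(t+1)=\mathcal B_i(I_i(t))$.
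\medskip

An update is a one-dimensional maximization involving only $\phi_i$, $X_i$, $Y_i$ and $I_i(t)$, so different links exchange no messages. When the NE is unique, we measure the error by
\[
e(t)=\max_i\big|\ln\big(Q_i(t)/Q_i^*\big)\big| .
\]
For linear harvesters this equals $\max_i|\ln(\rho_i(t)/\rho_i^*)|$. The \emph{worst-case factor} of a class of channels is the supremum of $\limsup_{t\to\infty}e(t)^{1/t}$ under Algorithm 1, taken over the class and over all initial points.

\begin{proposition}\label{p:rate}
Consider a pure network with $\lambda\le1$. If the peak INR is at most $A$, then from any initial point
\[
e(t)\le\lambda^t\Big(\frac A{1+A}\Big)^{t-1}\ln(1+A),\qquad t\ge1 .
\]
For each $N\ge2$, the worst-case factor over all channels is exactly $\lambda$.
\end{proposition}
\begin{IEEEproof}This is a special case of Theorem \ref{t:main}.\end{IEEEproof}

In particular, the AF networks of \cite{Chen} satisfy $e(t)\le2^{-t}\ln(1+A)$. The number of rounds needed for a given accuracy is therefore at most doubly logarithmic in $A$, with no further dependence on $N$.

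\subsubsection{Linear Harvesters with Bounded Interference}
For the model of \cite{Chen}, we can also determine the factor at each interference level. For $A>0$ and $Y\ge0$, define
\begin{gather}
\Gamma_{AF}(A)=\frac12\cdot\frac{\sqrt{1+A}-1}{\sqrt{1+A}+1},\label{e:GAF}\\
\Gamma_{DF}(A,Y)=\max_{0<\rho<1}\frac{A\rho}{1+A\rho}\cdot\frac1{1+m(\rho,Y)},\qquad
m(\rho,Y)=\frac{\rho}{(1-\rho)(1+(1-\rho)Y)} .\label{e:GDF}
\end{gather}
Let $\mathcal C(A,Y)$ be the class of channels with peak INR at most $A$ and with $Y_i\le Y$ at every DF relay.

\begin{proposition}\label{p:linear}
Consider a pure network with $\phi(p)=\eta p$. Let $\Gamma=\Gamma_{AF}(A)$ for AF and $\Gamma=\Gamma_{DF}(A,Y)$ for DF. On $\mathcal C(A,Y)$ we have $e(t)\le\Gamma^{t-1}\ln(1+A)$ for $t\ge1$, and the worst-case factor of $\mathcal C(A,Y)$ is exactly $\Gamma$. Moreover,
\begin{equation}\label{e:K}
\frac1K\le\frac1{\Gamma_{DF}(A,Y)}-1\le\frac8K,\qquad K=\min\big\{A,\sqrt{A(1+Y)}\big\}.
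\end{equation}
\end{proposition}
\begin{IEEEproof}See Appendix \ref{a:linear}.\end{IEEEproof}

Thus, for large $K$, the worst DF networks asymptotically need on the order of $K$ rounds for each additional digit of accuracy. AF networks need fewer than four.

\subsubsection{Optimality among Local Algorithms}
One might try to speed up Algorithm 1 with memory, extrapolation or messages. Call two links \emph{adjacent} if some cross gain between them, in either hop, is nonzero. A deterministic algorithm is \emph{local} if $\rho_i(t)$ depends on the channel only through the gains incident to links within distance $t$ of link $i$. This covers Algorithm 1 with a fixed initial point. It also covers any rule that uses the whole measurement history and exchanges arbitrary messages between adjacent links once per round.

\begin{proposition}\label{p:local}
Fix a protocol and a harvester with $\lambda\le1$, and let $0<\mu<\lambda$. There is a constant $C>0$ with the following property. For every $N$, the pure network has two channels, with peak INRs bounded independently of $N$, such that for every local algorithm and every $1\le t\le N-2$,
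\[
e(t)\ge C\mu^t\quad\text{on at least one of the two channels.}
\]
In the setting of Proposition \ref{p:linear}, the same holds with two channels in $\mathcal C(A,Y)$ for every $0<\mu<\Gamma$.
\end{proposition}
\begin{IEEEproof}See Appendix \ref{a:local}.\end{IEEEproof}

The proposition excludes faster guarantees that are uniform in $N$. It does not exclude acceleration for a fixed $N$ as $t\to\infty$.

\section{Extension to Hybrid Networks}
Now let each relay have its own protocol and harvester, with elasticity $\lambda_i$ given by \eqref{e:lambda}. A change in the power of one relay can return to it only through another relay. The relevant quantity is therefore a product of two elasticities, and we set
\[
\Lambda=\max_{i\ne j}\sqrt{\lambda_i\lambda_j},\qquad\lambda_{\max}=\max_i\lambda_i .
\]

\begin{theorem}\label{t:main}
Fix $N\ge2$ relays, each using AF or DF with an arbitrary harvester.
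\begin{itemize}
\item[(a)] If $\Lambda\le1$, the NE is unique for every channel. If the peak INR is at most $A$, then from any initial point Algorithm 1 satisfies
\begin{equation}\label{e:main}
e(t)\le\lambda_{\max}\Big(\frac{A\Lambda}{1+A}\Big)^{t-1}\ln(1+A),\qquad t\ge1 .
\end{equation}
\item[(b)] If $\Lambda\le1$, the worst-case factor over all channels is exactly $\Lambda$.
\item[(c)] If $\Lambda>1$, there is a nonempty open set of channels on which the game has two NEs with different relay powers.
\end{itemize}
\end{theorem}
\begin{IEEEproof}See Appendix \ref{a:main}.\end{IEEEproof}

In case (c), multiple NEs occur with positive probability under independent Rayleigh fading. The theorem also shows that one badly behaved harvester can be offset by the others. For example, if $N-1$ AF relays are linear, then the NE is unique for all channels if and only if the remaining AF relay has $s(\phi)\ge-1/2$.

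\begin{corollary}
Let all harvesters be $\phi(p)=\eta p$. The worst-case factor over all channels is $1/2$ with no DF relay, $1/\sqrt2$ with exactly one, and $1$ with at least two. In the last case, the worst-case factor of $\mathcal C(A,Y)$ is $\Gamma_{DF}(A,Y)$.
\end{corollary}
\begin{IEEEproof}
The first statement follows from Theorem \ref{t:main}(b) and Corollary \ref{c:models}(i). The second is proved in Appendix \ref{a:linear}.
\end{IEEEproof}

\section{Numerical Results}
The values in this section are computed directly from the formulas above. We first exhibit two NEs in a symmetric two-link AF network. Let $X_i=21$, $Y_i=0$, $|h_{ii}|^2=100$ and $|h_{12}|^2=|h_{21}|^2=4$, so that $I_i=0.01+0.04\,Q_j$. Let $\phi$ interpolate the points $(0,0)$, $(2,1)$, $(12,1)$, $(13,6)$ linearly and be constant afterwards. On each linear piece,
\[
\frac{\partial\ln G}{\partial p}=\frac{I\phi'}{\phi(\phi+I)}-\frac1{(21-p)(22-p)}
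\]
is decreasing in $p$, and it is negative on the flat pieces.

If $Q_j=1$, then $I_i=0.05$. The left derivative at $p=2$ is $\frac1{42}-\frac1{380}>0$, so $p=2$ is best on $[0,12]$, with $G=19/21$. For $p\ge12$ we have $G<9/10<19/21$. Hence $\rho_1=\rho_2=2/21$ is an NE, with rate $\frac12\log_2(21/2)\approx1.70$ per link.

If $Q_j=6$, then $I_i=0.25$. The left derivatives at $p=2$ and $p=13$ are $\frac1{10}-\frac1{380}$ and $\frac1{30}-\frac1{72}$. Both are positive, so these two points are the only candidates, and they give $G=19/25$ and $G=64/75$. Hence $\rho_1=\rho_2=13/21$ is also an NE, with the lower rate $\frac12\log_2(75/11)\approx1.38$.

Next, we list the worst-case factors for linear harvesters. The last column is obtained by taking $\rho=0.4$ in \eqref{e:GDF}.
\begin{center}
\begin{tabular}{c|ccc}
$A$&$\Gamma_{AF}(A)$&$\Gamma_{DF}(A,0)$&$\Gamma_{DF}(A,A)$\\\hline
10 dB&0.268&0.537&$\ge0.730$\\
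20 dB&0.410&0.819&$\ge0.965$\\
30 dB&0.469&0.939&$\ge0.9964$
\end{tabular}
\end{center}
When $A$ and $Y$ are both 30 dB, every AF network has $e(13)<10^{-3}$ by Proposition \ref{p:rate}. The worst DF network asymptotically needs more than 600 rounds for each decimal digit.

\section{Conclusions}
We characterized the combinations of protocols and continuous nondecreasing harvesters for which the power splitting game has unique equilibrium relay powers on every channel. The condition is $\Lambda\le1$, and $\Lambda$ is then the exact worst-case convergence factor of best responses. In pure networks with $\Lambda\le1$, no deterministic local algorithm improves this factor uniformly in the network size. These are worst-case statements: the channels that prove necessity and sharpness may have very large gains, and a particular channel can behave better. We have not addressed the sum-rate efficiency of the NE.

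\appendices
\section{Proof of Proposition \ref{p:exist}}\label{a:exist}
We drop the link index when discussing one link. Let $p,p'$ be optimal harvester inputs at $I<I'$, and put $q=\phi(p)$ and $q'=\phi(p')$.

\emph{AF.} The function $G$ is positive exactly on $(p^0,E)$. There,
\begin{equation}\label{e:logG}
-\ln G(p,I)=f(p)+\ln\Big(1+\frac I{\phi(p)}\Big),\qquad f(p)=\ln\Big(1+\frac1{E-p}\Big).
\end{equation}
Multiplying the inequalities $G(p,I)\ge G(p',I)$ and $G(p',I')\ge G(p,I')$ gives $(q+I)(q'+I')\le(q'+I)(q+I')$. This is $(q-q')(I'-I)\le0$, so $q\le q'$.

\emph{DF.} As a function of $p$, the first-hop SINR $\gamma_1(p)$ is strictly decreasing and vanishes at $E$. Thus $\phi-I\gamma_1$ is continuous, strictly increasing, negative at $p^0$ and positive at $E$. Let $p^\dagger(I)$ be its zero. Inputs above $p^\dagger$ give a strictly smaller rate than $p^\dagger$. An input $p<p^\dagger$ gives the SINR $\phi(p)/I$, so it is optimal only if $\phi(p)=\phi(p^\dagger)$. The optimal power is therefore unique, and
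\begin{equation}\label{e:cross}
b(I)=\phi\big(p^\dagger(I)\big)=I\,\gamma_1\big(p^\dagger(I)\big).
\end{equation}
Since $p^\dagger$ increases with $I$, we get $q\le q'$.

\emph{Existence.} The map $T(\mathbf Q)=\big(b_i(I_i(\mathbf Q))\big)_{i=1}^N$ is now a nondecreasing self-map of the box $\mathcal Q=\prod_i[0,\phi_i(E_i)]$. By Tarski's theorem \cite{Tarski}, every nondecreasing self-map of a complete lattice, and in particular of a compact box, has a fixed point. If $T(\mathbf Q)=\mathbf Q$, the ratios $\mathcal B_i(I_i(\mathbf Q))$ form an NE with relay powers $\mathbf Q$.

\section{Proof of Lemma \ref{l:AF}}\label{a:AF}
\emph{Part (a).} Let $s=s(\phi)>-1$. Put $V(I)=\max_pG(p,I)$, which is positive and nonincreasing. Let $p,p'\in(p^0,E)$ be optimal at $I\le I'$, and suppose that $q=\phi(p)<q'=\phi(p')$. Then $p<p'$.

Since $L_s\circ\phi$ is concave, $\phi$ has finite one-sided derivatives on $(p^0,\infty)$, and
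\[
d:=q^{s-1}\phi'_+(p)\ \ge\ (q')^{s-1}\phi'_-(p').
\]
Also $d>0$, because $q<q'$. The right derivative of $G(\cdot,I)$ at $p$ is nonpositive, and the left derivative of $G(\cdot,I')$ at $p'$ is nonnegative. By \eqref{e:G}, these conditions give
\begin{align*}
\frac1{(E-p+1)^2}&\ge\frac{V(I)\,I\,\phi'_+(p)}{q^2}=\frac{V(I)\,I\,d}{q^{1+s}},\\
\frac1{(E-p'+1)^2}&\le\frac{V(I')\,I'\,\phi'_-(p')}{(q')^2}\le\frac{V(I)\,I'\,d}{(q')^{1+s}} .
\end{align*}
The first left-hand side is strictly smaller than the second. Hence
\[
(q'/q)^{1+s}<I'/I .
\]
For $I=I'$ this is impossible, so the optimal power is unique. The optimal input is then unique too, because the first factor of \eqref{e:G} is strictly decreasing. For $I<I'$, the inequality and Proposition \ref{p:exist} give $1\le b(I')/b(I)\le(I'/I)^\lambda$, as claimed.

\emph{Part (b).} Suppose that $\beta$ is $\theta$-Lipschitz for every $E>p^0$, and put $s=1/\theta-1>-1$. We show that $\phi$ is $s$-concave, which implies $\lambda\le\theta$. No smoothness of $\phi$ is assumed.

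\emph{(1) A limiting problem.} Fix $w>0$, take $I=w/E^2$, and let $E\to\infty$. By \eqref{e:logG}, the optimal inputs are the minimizers on $(p^0,E)$ of
\[
H_{w,E}(p)=E^2\big[f(p)-f(0)\big]+E^2\ln\Big(1+\frac w{E^2\phi(p)}\Big).
\]
Since $f'(p)=1/((E-p)(E-p+1))$, this function converges, uniformly on compact subsets of $(p^0,\infty)$, to
\[
H_w(p)=p+\frac w{\phi(p)} .
\]
For $E\ge1$ we have $E^2f'\ge1/2$, and Bernoulli's inequality then gives
$H_{w,E}(p)\ge p/2+\ln(1+w/\phi(p))$.
This bound tends to infinity at both ends of $(p^0,\infty)$, while the minimum values of $H_{w,E}$ stay bounded. For large $E$, the minimizers therefore lie in a fixed compact subset of $(p^0,\infty)$, and all their limit points minimize $H_w$. Passing to a common subsequence for two values $w<w'$, we find that \emph{some} minimizers $p$ of $H_w$ and $p'$ of $H_{w'}$ satisfy
\begin{equation}\label{e:limit}
\phi(p')/\phi(p)\le(w'/w)^\theta .
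\end{equation}

\emph{(2) The minimizer is unique and continuous.} Let $p,p'$ be \emph{any} minimizers for $w<w'$, with $q=\phi(p)$ and $q'=\phi(p')$. Their optimality gives
\begin{equation}\label{e:two}
w\Big(\frac1q-\frac1{q'}\Big)\le p'-p\le w'\Big(\frac1q-\frac1{q'}\Big).
\end{equation}
Hence $q\le q'$ and $p\le p'$. In particular, the outputs of all minimizers of $H_w$ lie between the two outputs that \eqref{e:limit} provides for $w-\varepsilon$ and $w+\varepsilon$. Letting $\varepsilon\to0$ shows that they all equal one number $q(w)$. The minimizer $p(w)=\min H_w-w/q(w)$ is thus unique. Now \eqref{e:limit} says that
\begin{equation}\label{e:mono}
q(w)^{1+s}/w\quad\text{is nonincreasing in }w .
\end{equation}
Since $q(w)$ is also nondecreasing, it is continuous. By \eqref{e:two}, $p(w)$ is continuous and nondecreasing.

\emph{(3) The range of the minimizer.} For any $p_1>p^0$, the inequality $H_w(p(w))\le H_w(p_1)$ yields
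\[
p(w)\le p_1+\frac w{\phi(p_1)},\qquad\frac1{q(w)}\le\frac{p_1}w+\frac1{\phi(p_1)} .
\]
So $p(w)\to p^0$ as $w\to0$, and $q(w)\to\sup\phi$ as $w\to\infty$. Let $\bar p=\lim_{w\to\infty}p(w)\in(p^0,\infty]$. Every $p\in(p^0,\bar p)$ minimizes $H_w$ for some $w=w(p)$, and any such choice of $w(p)$ is increasing in $p$.

\emph{(4) Concavity.} For $p<p'$ in $(p^0,\bar p)$, the left inequality in \eqref{e:two} gives
\[
0\le\phi(p')-\phi(p)\le\frac{\phi(p)\phi(p')}{w(p)}(p'-p).
\]
Hence $\phi$ and $L_s\circ\phi$ are locally Lipschitz on this interval. Wherever $\phi$ is differentiable, the condition $H'_{w(p)}(p)=0$ gives $\phi'(p)=\phi(p)^2/w(p)$. Therefore
\[
(L_s\circ\phi)'(p)=\phi(p)^{1+s}/w(p)\quad\text{almost everywhere.}
\]
By \eqref{e:mono}, the right side is nonincreasing in $p$, so $L_s\circ\phi$ is concave on $(p^0,\bar p)$. If $\bar p<\infty$, then $\phi(\bar p)=\sup\phi$ by step (3), and $\phi$ is constant beyond $\bar p$. A nondecreasing concave function remains concave when it is extended continuously by a constant. Thus $\phi$ is $s$-concave.

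\section{Proof of Lemma \ref{l:DF}}\label{a:DF}
Uniqueness of the optimal power was shown in Appendix \ref{a:exist}. By \eqref{e:cross}, $b(I)$ is nondecreasing and $b(I)/I=\gamma_1(p^\dagger(I))$ is decreasing. This proves (a).

For (b), fix $p<p'$ with $0<q=\phi(p)<q'=\phi(p')$. Take $Y=0$ and $X=E>p'$, so that $\gamma_1(p)=E-p$. By \eqref{e:cross}, $q=b(I)$ and $q'=b(I')$ for $I=q/(E-p)$ and $I'=q'/(E-p')$. As $E\to\infty$, the ratio $\ln(q'/q)/\ln(I'/I)$ tends to one.

\section{Proof of Theorem \ref{t:main}}\label{a:main}
\emph{Part (a).} Since $\Lambda\le1$ and all elasticities are positive, they are all finite. By Lemmas \ref{l:AF} and \ref{l:DF}, optimal powers are unique and $\beta_i$ is $\lambda_i$-Lipschitz. Let $\mathbf Q^*$ be the powers of an NE, which exists by Proposition \ref{p:exist}. Put $y_i^*=\ln I_i(\mathbf Q^*)$ and $y_i(t)=\ln I_i(t)$. Then $\ln Q_j^*=\beta_j(y_j^*)$ and $\ln Q_j(t+1)=\beta_j(y_j(t))$.

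On the convex set $\{\mathbf x:x_j\le\ln\phi_j(E_j)\text{ for all }j\}$, the function $\ln(n_i+\sum_{j\ne i}c_{ij}e^{x_j})$ has nonnegative partial derivatives. By \eqref{e:range}, their sum is $1-n_i/I_i\le A/(1+A)$. The mean value theorem gives
\[
|y_i(t+1)-y_i^*|\le\frac A{1+A}\max_{j\ne i}\lambda_j\,|y_j(t)-y_j^*| .
\]
Let $D(t)=\max_i\sqrt{\lambda_i}\,|y_i(t)-y_i^*|$. Multiplying by $\sqrt{\lambda_i}$, we obtain $D(t+1)\le\frac{A\Lambda}{1+A}D(t)$. Furthermore, $D(0)\le\sqrt{\lambda_{\max}}\ln(1+A)$ by \eqref{e:range}, and $e(t)\le\sqrt{\lambda_{\max}}\,D(t-1)$. This proves \eqref{e:main}.

If Algorithm 1 starts at any NE, the relay powers remain constant. Every channel has a finite peak INR, so \eqref{e:main} forces these powers to equal $\mathbf Q^*$.

\emph{Part (b).} The upper bound follows from (a). For the lower bound, we use a construction that will be needed again. Suppose that, for $i=1,2$, we have chosen $(X_i,Y_i)$ and a level $J_i>0$ such that $\beta_i$ has a derivative $\theta_i>0$ at $\ln J_i$. Let $q_i=b_i(J_i)$ and $\delta\in(0,1)$. For $\{i,j\}=\{1,2\}$, set
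\begin{equation}\label{e:pair}
n_i=\delta J_i,\qquad c_{ij}=(1-\delta)J_i/q_j .
\end{equation}
Set all other second-hop cross gains to zero, and let $Y_k=0$ for $k\ge3$. Then $Q_i^*=q_i$ for $i=1,2$, and the links $k\ge3$ are at equilibrium from $t=1$ on.

Start from $\boldsymbol\rho(0)=\mathbf 0$, and put $\varepsilon_i(t)=\ln(q_i/Q_i(t))$, so that $\varepsilon_i(0)=\infty$. We have $\varepsilon_i(t+1)=F_i(\varepsilon_j(t))$, where
\begin{equation}\label{e:F}
F_i(\varepsilon)=\beta_i(\ln J_i)-\beta_i\big(\ln J_i+\ln(\delta+(1-\delta)e^{-\varepsilon})\big).
\end{equation}
Because $\beta_i$ is nondecreasing and $\theta_i>0$, the function $F_i$ is nondecreasing and positive on $(0,\infty]$. Also $F_i(\varepsilon)/\varepsilon\to(1-\delta)\theta_i$ as $\varepsilon\to0$. The errors therefore stay positive, and they tend to zero by (a). Hence $\varepsilon_i(t+2)/\varepsilon_i(t)\to(1-\delta)^2\theta_1\theta_2$, which implies
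\begin{equation}\label{e:pairrate}
\lim_{t\to\infty}e(t)^{1/t}=(1-\delta)\sqrt{\theta_1\theta_2}.
\end{equation}

Now relabel so that $\Lambda=\sqrt{\lambda_1\lambda_2}$. A nondecreasing Lipschitz function that is not $\theta$-Lipschitz has a derivative larger than $\theta$ at some point. Parts (b) of the two lemmas therefore let us take $\theta_i$ arbitrarily close to $\lambda_i$. Letting also $\delta\to0$ proves the claim.

\emph{Part (c).} Relabel so that $\lambda_1\lambda_2>1$, and pick $\theta_i\in(0,\lambda_i)$ with $\theta_1\theta_2>1$. By the two lemmas, we can choose $(X_i,Y_i)$ so that $\beta_i$ increases by some $\Delta_i>\theta_i\ell_i$ over an interval of length $\ell_i$.

Cover that interval by $\lceil\ell_i/r\rceil$ consecutive intervals of length $r$. Since $\beta_i$ is nondecreasing, it increases by at least $\Delta_ir/(\ell_i+r)$ over one of them. This exceeds $\theta_ir$ for all small $r$. Use this with a small length $r$ for link 1 and with length $\theta_1r$ for link 2. We obtain levels $J_i<J_i'$ and powers $q_i=b_i(J_i)$, $q_i'=b_i(J_i')$ such that
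\[
\frac{q_1'}{q_1}>e^{\theta_1r}=\frac{J_2'}{J_2},\qquad
\frac{q_2'}{q_2}>e^{\theta_1\theta_2r}>e^r=\frac{J_1'}{J_1}.
\]
Choose $q_i<v_i<v_i'<q_i'$ so that $v_j'/v_j>J_i'/J_i$ still holds for $\{i,j\}=\{1,2\}$. Take $c_{ij}$ strictly between $J_i'/v_j'$ and $J_i/v_j$, and take $n_i>0$ small. Then there are levels $U_i,U_i'$ with
\begin{equation}\label{e:strict1}
n_i+c_{ij}v_j<U_i<J_i,\qquad J_i'<U_i'<n_i+c_{ij}v_j' .
\end{equation}
Set the other second-hop cross gains to zero, and complete the channel arbitrarily. By Proposition \ref{p:exist},
\begin{equation}\label{e:strict2}
\text{all optimal powers of link $i$ are below $v_i$ at level $U_i$, and above $v_i'$ at level $U_i'$.}
\end{equation}

The rate and the relay power are jointly continuous in $(\rho_i,X_i,Y_i)$, and $\rho_i$ ranges over a compact set. Limits of optimal ratios are thus optimal, so \eqref{e:strict2} persists for all nearby channels. The relay powers are locally bounded. By \eqref{e:strict1}, all nearby channels therefore also satisfy, for $\mathbf Q\in\mathcal Q$ and $\{i,j\}=\{1,2\}$,
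\[
Q_j\le v_j\ \Rightarrow\ I_i(\mathbf Q)<U_i,\qquad Q_j\ge v_j'\ \Rightarrow\ I_i(\mathbf Q)>U_i' .
\]
For these channels, the map $T$ of Appendix \ref{a:exist} sends each of the nonempty disjoint boxes
\[
\{\mathbf Q\in\mathcal Q:Q_1\le v_1,\ Q_2\le v_2\},\qquad\{\mathbf Q\in\mathcal Q:Q_1\ge v_1',\ Q_2\ge v_2'\}
\]
into itself. Tarski's theorem gives an NE in each box.

\section{Proof of Proposition \ref{p:linear}}\label{a:linear}
\emph{(1) Slopes.} Let $\rho=\mathcal B(I)$. For AF, put $z=\eta E/I$. The stationarity condition for \eqref{e:G} is $(1+z)\rho^2=(1+E)(1-\rho)^2$, which is the best response found in \cite{Chen}. For DF, \eqref{e:cross} reads $I=\frac{\eta E}{X}\rho\big(Y_i+\frac1{1-\rho}\big)$, where $Y_i$ is the first-hop interference of the link. Logarithmic differentiation gives
\begin{equation}\label{e:slopes}
\beta'(\ln I)=\frac{1-\rho}2\cdot\frac z{1+z}\quad\text{(AF)},\qquad
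\beta'(\ln I)=\frac1{1+m(\rho,Y_i)}\quad\text{(DF)}.
\end{equation}
The function $A\rho(1-\rho)/(1+A\rho)$ attains its maximum $2\Gamma_{AF}(A)$ at $\rho_A=1/(1+\sqrt{1+A})$. Also, $m(\rho,Y)$ decreases in $Y$. So for both protocols, on $\mathcal C(A,Y)$,
\begin{equation}\label{e:key}
\rho\,\beta'(\ln I)\le\Gamma\,(1/A+\rho)\qquad\text{for all }I>0 .
\end{equation}

\emph{(2) Upper bound.} Put $a_{ij}=\eta E_j|h_{ji}|^2$, so that $\sum_{j\ne i}a_{ij}\le A$. The map $\mathbf y(t)\mapsto\mathbf y(t+1)$ is smooth on $\mathbb R^N$ and has a nonnegative Jacobian. With $\rho_j=\mathcal B_j(e^{y_j})$, its $i$th row sum is
\[
\frac{\sum_{j\ne i}a_{ij}\rho_j\beta_j'(y_j)}{1+\sum_{j\ne i}a_{ij}\rho_j}
\le\Gamma\,\frac{\sum_{j\ne i}a_{ij}/A+\sum_{j\ne i}a_{ij}\rho_j}{1+\sum_{j\ne i}a_{ij}\rho_j}\le\Gamma .
\]
Hence $\|\mathbf y(t)-\mathbf y^*\|_\infty\le\Gamma^t\ln(1+A)$. Since $\beta_j'\le1$, we get $e(t)\le\Gamma^{t-1}\ln(1+A)$.

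\emph{(3) Sharpness.} Apply \eqref{e:pair} to two identical links at a level $J$ with $\mathcal B(J)=\rho$, and take $\delta=1/(1+A\rho)$. The peak INR is then $(1-\delta)/(\delta\rho)=A$. By \eqref{e:pairrate}, the factor is
\[
\frac{A\rho}{1+A\rho}\,\beta'(\ln J).
\]
For DF, let $\rho$ attain the maximum in \eqref{e:GDF}, take $Y_1=Y_2=Y$ and any $X>0$, and determine $J$ from \eqref{e:cross}. The factor is $\Gamma_{DF}(A,Y)$. For AF, take $z>A$, $E=(1+z)/(1+A)-1$ and $J=\eta E/z$. Then $\rho=\rho_A$, and the factor is $\Gamma_{AF}(A)\,z/(1+z)$, which tends to $\Gamma_{AF}(A)$ as $z\to\infty$.

In a hybrid network, \eqref{e:key} holds for all links with $\Gamma=\Gamma_{DF}(A,Y)$, because $\Gamma_{DF}(A,Y)\ge\Gamma_{DF}(A,0)=2\Gamma_{AF}(A)$. Step (2) thus applies, and any two DF links attain the bound as above.

\emph{(4) Proof of \eqref{e:K}.} Writing $m=m(\rho,Y)$, we have
\[
\frac1{\Gamma_{DF}}-1=\min_{0<\rho<1}\Big[\frac1{A\rho}+m+\frac m{A\rho}\Big].
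\]
The bracket is at least $1/A$. Since $m\ge\rho/(1+Y)$, it is also at least $2/\sqrt{A(1+Y)}$. This gives the lower bound. For the upper bound, take $\rho=K/(2A)\le1/2$, for which $m\le4\rho/(1+Y)$. The three terms are then at most $2/K$, $2/K$ and $4/K$.

\section{Proof of Proposition \ref{p:local}}\label{a:local}
As in the proof of Theorem \ref{t:main}(b), choose first-hop parameters, a level $J$ and $\delta\in(0,1)$ such that $(1-\delta)\beta'(\ln J)>\mu$. For the last assertion of the proposition, take these from step (3) of Appendix \ref{a:linear}. Let $q=b(J)$, and let $F$ be as in \eqref{e:F}.

Give every link these first-hop parameters. Let any first-hop interference at $R_k$ come from $S_{k-1}$ for $k\ge2$, and from $S_2$ for $k=1$. For $k\ge2$, set
\[
n_k=\delta J,\qquad c_{k,k-1}=(1-\delta)J/q,
\]
and let all other cross gains vanish. The adjacency graph is a path. Put $n_1=J$ in the first channel and $n_1=J/2$ in the second. The two channels differ only in $h_{11}$. Their peak INR does not depend on $N$, and for the last assertion both belong to $\mathcal C(A,Y)$.

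In the first channel, all equilibrium powers equal $q$. In the second, they are $qe^{-\varepsilon_k}$, where
\[
\varepsilon_1=\beta(\ln J)-\beta(\ln(J/2))>0,\qquad\varepsilon_{k+1}=F(\varepsilon_k).
\]
Choose $\varepsilon_0\in(0,\varepsilon_1]$ such that $F(\varepsilon)\ge\mu\varepsilon$ on $[0,\varepsilon_0]$. Since $F$ is nondecreasing and $\mu<1$, induction gives $\varepsilon_k\ge\mu^{k-1}\varepsilon_0$.

For $t\le N-2$, link $t+2$ is at distance $t+1$ from link 1. A local algorithm therefore assigns it the same power at time $t$ in both channels. The logarithms of its two equilibrium powers differ by $\varepsilon_{t+2}$. On at least one channel, $e(t)\ge\varepsilon_{t+2}/2\ge C\mu^t$ with $C=\mu\varepsilon_0/2$.

\end{document}
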